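# ON COUNTING THE BOXES OF A NEURAL LYAPUNOV PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The size of a branch-and-bound proof for a neural Lyapunov function is, up to constants, an integral of the inverse $n$-th power of the *certified radius* (Anonymous, 2026). The lower bound is the harder half of this theorem: the integral also runs over the boxes that the verifier discards, and one such box can contribute an arbitrarily large amount. We give a short proof that charges the integral to the boxes that are *split*. It needs only the triangle inequality and the volume of a cube. The theorem follows in full, with the same upper constant and a lower constant that is larger by a factor of at least $14^n$. We also derive the companion *frontier* bound, improved by a factor $n!$, from a single inequality at a corner of each box.

## 1 INTRODUCTION

A learned Lyapunov function is usually checked by branch-and-bound (BaB): a verifier cuts the state space into boxes until its bounds prove the required inequalities on each of them (Yang et al., 2024). Anonymous (2026), which we call the *source paper*, explains how many boxes this takes. Its central result, the *counting theorem* (Theorem 4 there), concerns a dyadic verifier with contraction $\kappa\in(0,1)$ that certifies a region $K$ inside a cube $W$. With $\rho$ the certified radius, put

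$$f(x)=\min_{y\in K}\big[\rho(y)+\|x-y\|_\infty\big],\qquad \mathcal P=\int_W f(x)^{-n}\,dx .$$

The theorem says that the verifier's number of leaves $N$ is the least possible under its rules and that, with $\bar\kappa=\min(\kappa,1-\kappa)$,

$$\frac12\Big(\frac{\bar\kappa}{56\kappa}\Big)^{n}\mathcal P\;\le\;N\;\le\;\max\Big\{1,\Big(\frac{1+3\kappa}{\kappa}\Big)^{n}\mathcal P\Big\}. \tag{1}$$

The natural route to the lower bound is to show that each leaf contributes a bounded amount to $\mathcal P$. This holds for accepted leaves and fails for discarded ones (Remark 2). How, then, is the integral over $W\setminus K$ to be paid for?

Our answer is to follow down the tree the point $y\in K$ that attains $f(x)$, in place of $x$ itself. A box containing $y$ is never discarded, so this path continues until it reaches the scale $f(x)$, and the last split before that scale pays for $x$. We make two contributions.

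- **A short proof of the counting theorem** (Section 4.1). Theorem 1 implies (1) under the same hypotheses. Its lower bound needs no packing or covering lemma, no decomposition into layers, no bound on overlaps, and no distinction between small and large $\kappa$.
- **A one-corner proof of the frontier bound** (Section 4.2). Theorem 4 below strengthens Theorem 1 of the source paper by a factor $n!$. The same inequality gives the rate $\Omega(\delta^{-(n-1-k)/2})$ at a regular contact without computing the volume of a cap (Proposition 5).

No proof here relies on a result of the source paper.

## 2 RELATED WORK

**Upper bounds by integrals.** Bounding a subdivision by an integral to which every leaf contributes at least a constant is the continuous amortization of Burr et al. (2009) and Burr (2016). The source paper obtains its upper bound this way, and so do we. That half of our proof is not new.

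**Lower bounds by integrals.** In certified Lipschitz optimization, Hansen et al. (1991) gave two-sided integral bounds in one dimension. Bachoc et al. (2021) treated all dimensions through packing numbers of dyadic layers, losing a logarithm in the lower bound. Zhao (2026) removed the logarithm by covering the domain with balls that each carry a bounded part of the integral and taking a union bound. This is the closest argument to ours, and we end with the same kind of union bound. There the balls around the queries already cover the domain, apart from one extra ball, which corresponds to the case $K=W$. Here the accepted boxes need only cover $K$, and the work lies in finding a cover of $W$.

**Meshes and quadtrees.** The function $f$ is the largest 1-Lipschitz extension of $\rho|_K$, a construction going back to McShane (1934). Integrals like $\mathcal P$ measure the size of quality meshes (Ruppert, 1995). Hudson et al. (2009) bound the cost of extending a surface mesh into the surrounding volume, and Sheehy (2012) analyses the integral as points are inserted one at a time. Our charging rule is an integral analogue of the one used to bound the cost of balancing a quadtree, where each new split is charged to a nearby original split of the same size (Moore, 1995). We use none of these results.

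## 3 SETTING

Throughout, $\|\cdot\|$ is the $\ell_\infty$ norm on $\mathbb R^n$, boxes are closed and axis-aligned, and $Q(z,w)$ is the cube with centre $z$ and radius $w$, of volume $(2w)^n$. The region $K$ is any nonempty compact subset of $W=Q(z_0,w_0)$.

**The certified radius.** To prove an inequality $h<0$, a *bounder* supplies an upper bound $U(z,w)$ for $h$ on $Q(z,w)$. Its *certified radius* is $\rho(z)=\sup\{w\ge0:U(z,w)<0\}$, taken to be $0$ if no $w$ qualifies. The radius of a disjunction is the maximum of the radii of its parts, and that of a conjunction is their minimum.

**Verifiers.** The *$\kappa$-contracted dyadic verifier* grows a tree of cubes from the root $W$. A node $Q(z,w)$ is *discarded* if it misses $K$ and is otherwise *accepted* if $w\le\kappa\rho(z)$. Every other node is *split* into $2^n$ children of radius $w/2$. Thus

$$\text{a node }Q(z,w)\text{ is split}\iff Q(z,w)\cap K\ne\emptyset\ \text{ and }\ \rho(z)<w/\kappa. \tag{2}$$

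A *dyadic proof* is any finite tree of dyadic splits of $W$ whose leaves can all be discarded or accepted. A tree with $s$ splits has $1+(2^n-1)s$ leaves.

**Assumptions.** The counting theorem has two hypotheses.

(H1) *Monotonicity.* Each bounder satisfies $U(z',w')\le U(z,w)$ whenever $Q(z',w')\subseteq Q(z,w)$.

(H2) *Positivity.* $\rho>0$ on $K$.

As the source paper observes, (H1) implies

$$\rho(z)\le\rho(y)+\|z-y\|\qquad\text{for all }y,z. \tag{3}$$

To see this, let $U(z,w)<0$ and $d=\|z-y\|$. Either $w\le d$, or $Q(y,w-d)\subseteq Q(z,w)$ and hence $w-d\le\rho(y)$. Taking the supremum over $w$ gives (3), and maxima and minima preserve it.

If $\rho$ is infinite somewhere, then by (3) it is infinite everywhere, so $N=1$, $\mathcal P=0$ and the theorem is trivial. We therefore take $\rho$ finite. It is then continuous, the minimum defining $f$ is attained, and $f$ is continuous with $f\ge\min_K\rho>0$.

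## 4 WHAT EACH BOX PAYS FOR

We prove the counting theorem here and then state the frontier bounds, whose proofs are in Appendix A.

### 4.1 Each split pays for a bounded part of the integral

Call $\int_E f^{-n}$ the *mass* of a set $E$. Both bounds compare a volume with a value of $f$. Inside a split cube of radius $w$, the function $f$ is at most a multiple of $w$, so each child has mass bounded below. Conversely, near that cube, the points where $f$ is at least a multiple of $w$ have mass bounded above. These sets, with one more for the root, turn out to cover $W$.

**Theorem 1** (Counting theorem)**.** *Assume (H1) and (H2), and let $\kappa\in(0,1)$. The $\kappa$-contracted dyadic verifier terminates, and its number of leaves $N$ satisfies*

$$\frac12\Big(\frac{1-\kappa}{2}\Big)^{n}\mathcal P\;\le\;N\;\le\;\max\Big\{1,\Big(\frac{1+3\kappa}{\kappa}\Big)^{n}\mathcal P\Big\}.$$

*Every dyadic proof has at least $N$ leaves.*

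**Proof.** *Termination and upper bound.* A split node $Q(z,w)$ contains some $y\in K$. By (2) and (3), each of its points $x$ satisfies

$$f(x)\le\rho(z)+\|z-y\|+\|y-x\|<(1/\kappa+3)\,w .$$

Since $f\ge\min_K\rho>0$, the radii of split nodes are bounded below, so the tree is finite. Each child of $Q(z,w)$ has volume $w^n$ and therefore mass at least $(1/\kappa+3)^{-n}$. If $N>1$, every leaf is such a child. The leaves tile $W$, so $N\le(1/\kappa+3)^n\mathcal P$.

*Lower bound.* Put $b=1/\kappa-1$. Define a set $E_0$ and, for each split node $Q=Q(z,w)$, a set $E_Q$:

$$E_0=\{x\in W: f(x)\ge bw_0\},\qquad E_Q=\{x\in Q(z,w/\kappa): f(x)\ge bw/2\}.$$

These sets cover $W$. Indeed, let $x\in W\setminus E_0$ and write $f(x)=\rho(y)+\|x-y\|$ with $y\in K$. Take a smallest node $Q=Q(z,w)$ with $y\in Q$ and $f(x)<bw$; one exists because the root qualifies. By (3) and the triangle inequality,

$$\max\{\rho(z),\,\|x-z\|\}\;\le\;f(x)+w\;<\;w/\kappa .$$

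So $Q$ is split, by (2), and $x\in Q(z,w/\kappa)$. Some child of $Q$ contains $y$, so minimality gives $f(x)\ge bw/2$. Hence $x\in E_Q$.

The mass of $E_0$ is at most $(2w_0)^n(bw_0)^{-n}=(2\kappa/(1-\kappa))^n$, and that of $E_Q$ is at most $(2w/\kappa)^n(bw/2)^{-n}=(4/(1-\kappa))^n$. With $s$ splits we have $N=1+(2^n-1)s$, and therefore

$$\mathcal P\;\le\;\Big(\frac{2}{1-\kappa}\Big)^{n}(1+2^ns)\;\le\;2N\Big(\frac{2}{1-\kappa}\Big)^{n}.$$

*Optimality.* A cube that the verifier splits cannot be a leaf of a dyadic proof. By induction from the root, every dyadic proof makes all $s$ of the verifier's splits, so it has at least $N$ leaves. ∎

Theorem 1 contains (1). Since $\kappa(1-\kappa)=\bar\kappa\max(\kappa,1-\kappa)\ge\bar\kappa/2$, we have

$$\frac{1-\kappa}{2}\;\ge\;\frac{\bar\kappa}{4\kappa}\;=\;14\cdot\frac{\bar\kappa}{56\kappa}.$$

The next two remarks are not needed for the proof. They show why it charges splits and how much room is left in its constant.

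**Remark 2** (A leaf can have arbitrarily large mass)**.** Let $n=1$, $W=[-1,1]$ and $K=[\varepsilon,1]$ with $0<\varepsilon<1$. Take $h\equiv-\varepsilon$ and $U(z,w)=w-\varepsilon$, so that $\rho\equiv\varepsilon$. The root is split and its child $[-1,0]$ is discarded. On this leaf $f(x)=2\varepsilon-x$, so its mass is $\log(1+1/(2\varepsilon))$, which is unbounded as $\varepsilon\to0$.

**Remark 3** (The base is optimal up to a factor $\kappa$)**.** Let $K=W=[-1,1]^n$ and $h(x)=\|x\|-1/\kappa$, with $U$ the exact maximum of $h$ on the cube. Then $f=\rho=1/\kappa-\|x\|$ on $W$, and $N=1$. For $0<\varepsilon<1$, the shell $1-\varepsilon\le\|x\|\le1$ gives

$$\mathcal P\ge\big(1-(1-\varepsilon)^n\big)\Big(\frac{2}{b+\varepsilon}\Big)^n .$$

So a bound $N\ge C\beta^n\mathcal P$, with $C,\beta>0$ independent of $n$, requires $\beta\le b/2=(1-\kappa)/(2\kappa)$.

### 4.2 One corner controls a frontier box

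The source paper's other lower bound concerns verifiers that check each clause of the specification separately. Let $V$ be the continuous Lyapunov candidate and $D\subseteq K$ the nonempty set where some clause fails. Put $c^\star=\inf_DV$, attained at a *contact point* $x^\star\in\bar D$. For a slack $\delta>0$, define the *cap* $S_\delta=\{x\in D:V(x)\le c^\star+\delta\}$.

A *per-clause certificate* at level $c^\star-\delta$ covers $K$, for each clause, by finitely many boxes. On each box, either the clause holds throughout or $V>c^\star-\delta$ throughout. In particular, the boxes of the second kind cover $D$.

We say that $V$ *descends on $G$* with signs $\sigma\in\{\pm1\}^n$ and rates $r\in(0,\infty)^n$ if

$$V(y-\sigma_ite_i)\le V(y)-r_it\qquad\text{for all }i\text{ and }t\ge0\text{ with }y,\ y-\sigma_ite_i\in G. \tag{4}$$

The source paper applies (4) to each coordinate separately, which confines the part of the cap inside a box to a smaller box. We keep its idea of descending within the box, but move along all coordinates in turn to a single corner. The $n$ moves then share one budget of $2\delta$, which confines that part of the cap to a simplex.

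**Theorem 4** (Frontier bound)**.** *Let $V$ descend with rates $r$ on a set $G$ that contains the smallest box around $S_\delta$. In any per-clause certificate at level $c^\star-\delta$, the number of boxes meeting $S_\delta$ is at least*

$$n!\,\operatorname{vol}(S_\delta)\,\frac{\prod_i r_i}{(2\delta)^n}.$$

To obtain the growth rate in $\delta$, it is enough to count along a manifold through the contact.

**Proposition 5** (Frontier rate)**.** *Let $V$ descend on a cube of positive radius centred at $x^\star$. Suppose that $\bar D$ contains an $m$-dimensional $C^2$ submanifold $M$ without boundary, with $x^\star\in M$ and $V|_M$ of class $C^2$. Then per-clause certificates at level $c^\star-\delta$ have $\Omega(\delta^{-m/2})$ boxes as $\delta\to0$.*

At a regular contact in the sense of the source paper, a smooth piece of $\bar D$ is locally described by $k+1$ active $C^2$ constraints with independent normals. By the implicit function theorem, their common zero set near $x^\star$ is such a manifold, with $m=n-1-k$. That paper's sign condition on the partial derivatives of $V$ gives (4) near $x^\star$ by integration along coordinate segments. Its rate $\Omega(\delta^{-(n-1-k)/2})$ follows, with no use of uniqueness of the contact, positivity of the multipliers or the second-order condition.

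## 5 DISCUSSION

The counting theorem holds because each split accounts for a bounded amount of $\mathcal P$. Once splits are charged in place of leaves, discarded boxes need no separate treatment, and the shape of $K$ plays no role. Contraction enters only through $b>0$, which ensures that a node containing a point of $K$ with a small certified radius is split.

**Limitations.** We had the main text of the source paper but not its appendix. Our comparison with its proof of the counting theorem therefore rests on the statement, the constants and the description given there. The gap between our two constants is still exponential in $n$. Like the original, Theorem 1 does not cover bounders that are not monotone or verifiers that split one coordinate at a time.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been checked with a proof assistant.

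## A PROOFS OF THE FRONTIER BOUNDS

### A.1 The corner inequality

Call a box of the certificate a *level box* if $V>c^\star-\delta$ on all of it. Level boxes cover $D$. Being closed and finite in number, they also cover $\bar D$.

Let $A$ be a nonempty subset of a level box, with $V\le c^\star+\delta$ on $A$. Suppose that the smallest box $H$ around $A$ lies in $G$. Let $v$ be the corner of $H$ at which every $\sigma_ix_i$ is least; it belongs to the level box. From any $x\in A$, move to $v$ one coordinate at a time. The path stays in $H$, so (4) gives

$$\sum_{i=1}^n r_i\,\sigma_i(x_i-v_i)\;\le\;V(x)-V(v)\;<\;2\delta, \tag{5}$$

and every term of the sum is nonnegative.

### A.2 Proof of Theorem 4

Apply (5) to $A=S_\delta\cap B'$ for each level box $B'$ that meets $S_\delta$. It places $A$ in a simplex with a vertex at $v$ and orthogonal edges of lengths $2\delta/r_i$. This simplex has volume $(2\delta)^n/(n!\prod_ir_i)$. The sets $A$ cover $S_\delta$, and comparing volumes gives the claim. ∎

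### A.3 Proof of Proposition 5

We compare a near-optimal set of width $\sqrt\delta$ with pieces of width $\delta$, as in analyses of the cluster problem in global optimization (Du & Kearfott, 1994; Kannan & Barton, 2017). The case $m=0$ is trivial, so let $m\ge1$, and let $G$ be the cube on which $V$ descends.

Near $x^\star$, the manifold $M$ is a graph over $m$ of the coordinates. So there is a $C^2$ map $\varphi$ from a neighbourhood of $0\in\mathbb R^m$ into $M\cap G$, with $\varphi(0)=x^\star$, such that those $m$ coordinates of $\varphi(u)-x^\star$ equal $u$. Since $V\ge c^\star$ on $\bar D$, the $C^2$ function $V\circ\varphi$ has a minimum at $0$. Hence $V(\varphi(u))\le c^\star+C\|u\|^2$ near $0$, for some $C>0$. For small $\delta$ it follows that $V\circ\varphi\le c^\star+\delta$ on the cube $I=\{u:\|u\|\le\sqrt{\delta/C}\}$.

Apply (5) to $A=\varphi(I)\cap B'$ for each level box $B'$ that meets $\varphi(I)$. The smallest box around $A$ lies in $G$ because $G$ is a cube. By (5), the set $\{u\in I:\varphi(u)\in B'\}$ lies in an $m$-dimensional cube of side $2\delta/r_{\min}$, where $r_{\min}=\min_ir_i$. These sets cover $I$, so the number of level boxes is at least

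$$\frac{\big(2\sqrt{\delta/C}\big)^m}{(2\delta/r_{\min})^m}=\Big(\frac{r_{\min}}{\sqrt{C}}\Big)^m\delta^{-m/2}.\qquad ∎$$
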